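# The Global Convergence of Complex Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armenta and Jodoin describe a neural network as a complex representation of a quiver equipped with activation functions, and they ask whether this setting yields sharper convergence theorems. We prove one that holds for every architecture. If a network with complex weights and polynomial activations can fit an open set of labels, then for almost all labels and almost every initialization, gradient flow on the square loss converges to zero loss. There is no assumption on width, depth or initial scale, no regularization, and no hypothesis that the weights stay bounded. The theorem holds for every dominant complex polynomial map, and it is false over the real numbers. The main difficulty is to exclude trajectories that escape to infinity. We show that they carry a weak instability, and that this instability confines them to a null set.

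## 1. Introduction

Gradient flow on a non-convex loss can fail in three ways. It can stop at a spurious local minimum, creep into a degenerate saddle, or follow a valley to infinity. General theorems usually avoid these failures by making the network very wide, or by assuming that they do not occur.

Armenta and Jodoin (2021) represent a network of any architecture as a pair $(W,f)$, where $W$ is a thin complex representation of a quiver and $f$ is a family of activation functions. They begin by asking why training reaches a global minimum whatever the initialization and the data. Later they ask whether their framework gives more precise convergence theorems, whether the dimension of their moduli space measures capacity, and whether it helps to change the activations during training. They use complex numbers in order to construct the moduli space. We show that, for polynomial activations, complex numbers also make training succeed.

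The proof rests on two observations.

1. For a holomorphic model, positive curvature along a slow trajectory reappears as negative curvature in the direction obtained by multiplying the velocity by $i$. Nearby trajectories then separate faster than $\sqrt t$, although no trajectory travels farther than a multiple of $\sqrt t$.
2. So weak an instability could be undone by a rotating Hessian. This cannot happen, because trajectories of polynomial gradient flows do not oscillate.

Our contributions are the following.

1. We prove unconditional global convergence for complex polynomial networks (Theorem 6.2).
2. For fully connected networks with a high-degree monomial activation, convergence to zero loss holds up to the exact interpolation threshold, which is the dimension of the moduli space.
3. When the activations are also trained, the theorem applies at every width and depth.
4. As tools, we prove that possibly unbounded trajectories of real polynomial gradient flows lie in a Hardy field (Theorem 4.1), and that weakly unstable ones are rare (Theorem 5.1).

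## 2. Previous work

Global convergence is known for very wide networks that stay near their initialization (Du et al., 2019). In the mean-field limit, a flow that converges does so to a global minimum (Chizat and Bach, 2018; Petit et al., 2026). At finite width, strict saddles are avoided almost surely (Lee et al., 2016). For deep linear networks, conservation laws bound the trajectories (Chitour et al., 2018). Wang (2026) treats general architectures and obtains global optimality for stationary points outside an exceptional set. We must show that the flow neither ends in such a set nor diverges.

Liu (2021) proved that shallow complex networks with quadratic activation, and at least as many hidden neurons as inputs, have no spurious local minima. That paper conjectures the same for deeper networks. For a single complex equation, gradient flow moves the output along a straight line, as Newton's flow does (Shub et al., 1988). The global Newton method keeps this property for systems (Smale, 1976). Gradient flow does not, and so the output could be attracted to a critical value.

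Kurdyka et al. (2000) proved Thom's conjecture that the secants of a gradient trajectory converge, and Grandjean (2007) proved its analogue at infinity. We need the stronger property of non-oscillation, also for unbounded trajectories. We know of no published proof, so we give one. It relies on the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven (2017, 2024). Our Lyapunov functions adapt the talweg construction of Kurdyka (1998). Lemma 6.1 is a variant of Teissier's idealistic Bertini theorem, and Appendix C uses Campanato's iteration from regularity theory.

## 3. Preliminaries

### 3.1 Polynomial networks

A *network quiver* is a finite acyclic oriented graph with input, bias, hidden and output vertices, and a loop added at each hidden vertex. A *neural network* assigns a complex weight to each edge and an activation to each loop. A hidden vertex applies its activation to the weighted sum of its inputs. This defines the network function $\Psi:\mathbb C^d\to\mathbb C^k$.

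**Definition 3.1.** A network is *polynomial* if all its activations are polynomials. Let $\theta\in\mathbb C^P$ collect the trainable parameters. Weights may be shared or frozen, and coefficients of activations may be trainable. For inputs $x_1,\dots,x_N$, the *prediction map* is
$$F:\mathbb C^P\to\mathbb C^D,\qquad F(\theta)=(\Psi_\theta(x_1),\dots,\Psi_\theta(x_N)),\qquad D=Nk .$$

We only use that $F$ is polynomial. Write $J$ for its Jacobian and $\rho$ for the maximal rank of $J$. The map is *dominant* if $\rho=D$, that is, if its image has interior points. For labels $y\in\mathbb C^D$ we consider
$$L(\theta)=\tfrac12|F(\theta)-y|^2,\qquad \dot\theta=-\nabla L(\theta),$$
with the Euclidean gradient of $\mathbb R^{2P}$. The real Hessian is $H$. Since $\int|\dot\theta|^2dt\le L(\theta(0))$, trajectories exist for all $t\ge0$ and satisfy $\theta=O(\sqrt t)$.

### 3.2 Semialgebraic geometry

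We use quantifier elimination, semialgebraic choice and stratification freely, together with three further facts.

- **(S1)** For a semialgebraic function $f$ of one variable over a real closed field, there are a finite set $S$ and an integer $M$ with $|f'(x)|\operatorname{dist}(x,S)\le M|f(x)|$ off $S$. This follows from the preparation theorem (van den Dries and Speissegger, 2002).
- **(S2)** If $g(y,u)$ is real semialgebraic, then $\partial_yg=O(g)$ as $u\to0^+$ for all $y$ outside a set of lower dimension. This follows from Puiseux expansion with parameters.
- **(S3)** A semialgebraic family of subsets of $\mathbb R^m$ splits into finitely many semialgebraic families with the following property. Any two points of one piece are joined inside it by a piecewise smooth path of length at most $C_m$ times their distance (Kurdyka and Parusiński, 2006).

### 3.3 Hardy fields

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its elements are eventually monotone. In any ordered field, $f\preceq g$ means $|f|\le M|g|$ for some integer $M$, and $f\prec g$ means $M|f|<|g|$ for all $M$. We write $f\asymp g$ if $f\preceq g\preceq f$, and $f^\dagger=f'/f$.

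By Zorn's lemma, fix a Hardy field $K$ that is maximal among those whose elements satisfy algebraic differential equations over $\mathbb R$. It has the following properties.

- **(H1)** $K$ is real closed, contains $\mathbb R$ and $t$, consists of smooth germs, and is closed under integration and exponentiation. If $f\in K$ tends to $+\infty$, its iterated exponentials are cofinal in $K$ (Rosenlicht, 1983a,b).
- **(H2)** Let $\mathcal P\ne0$ be a differential polynomial over $K$. Take a chain of balls $\{x\in K:x-a\preceq k\}$ with empty intersection. For every sufficiently small ball of the chain there is a non-integrable $\phi>0$ in $K$ with this property: when $\mathcal P(a+kY)$ is written as a polynomial in $Y,\delta Y,\delta^2Y,\dots$, where $\delta=\phi^{-1}d/dt$, every other coefficient is $\prec$ the constant term.

Property (H2) says that $\mathcal P$ has Newton degree zero in the cut defined by the chain. By Aschenbrenner et al. (2024), $K$ is $\omega$-free and newtonian. It therefore has no proper immediate differentially algebraic asymptotic extension (Aschenbrenner et al., 2017, Theorem 14.0.2). A positive Newton degree would produce such an extension (ibid., Sections 11.2 and 11.4).

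## 4. Trajectories Do Not Oscillate

**Definition 4.1.** A *$K$-gradient curve* is a solution of $\dot\xi=-\nabla U(\xi)$, defined for large $t$, where $U$ is a polynomial in $\xi\in\mathbb R^n$ with coefficients in $K$.

If $\gamma\in K^n$ and $0<k\in K$, then $\zeta=(\xi-\gamma)/k$ is again a $K$-gradient curve, with potential
$$k^{-2}\big(U(\gamma+k\zeta)+k\gamma'\cdot\zeta\big)+\tfrac12k^\dagger|\zeta|^2 .$$
The next three lemmas are proved in Appendices A, B and C.

**Lemma 4.2.** A bounded $K$-gradient curve converges.

**Lemma 4.3.** Let $\xi$ be a $K$-gradient curve that is bounded by an element of $K$ and is not eventually zero. Then for some $0<k\in K$, the curve $\xi/k$ is bounded and does not tend to zero.

**Lemma 4.4.** Let $\zeta$ be a bounded $K$-gradient curve, let $0<\phi\in K$ be non-integrable, and put $\delta=\phi^{-1}d/dt$. For each $m$, the vectors $\delta\zeta,\dots,\delta^m\zeta$ are bounded along some sequence of times tending to infinity.

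**Theorem 4.1.** Let $L\ge0$ be a polynomial on $\mathbb R^n$. Every trajectory of $\dot\theta=-\nabla L(\theta)$ has its coordinates in $K$.

**Proof.** Suppose $\theta\notin K^n$. By Lemmas 4.2 and 4.3, each $\gamma\in K^n$ has a scale $k_\gamma$ such that $(\theta-\gamma)/k_\gamma$ tends to a nonzero vector $\zeta_\gamma$. The balls
$$\{x\in K^n:x-\gamma\preceq k_\gamma\}=\{x\in K^n:\theta-x=O(k_\gamma)\}$$
form a chain. No $x$ lies in all of them, because $x+k_x\zeta_x$ is a strictly better approximation than $x$. Hence the projections of the balls to some coordinate, say the first, have empty intersection.

The derivatives of $\theta_1$ are polynomials in $\theta$, so they are algebraically dependent. Thus $\mathcal P(\theta_1)=0$ for some differential polynomial $\mathcal P\neq0$. Choose $\gamma$ and $\phi$ by (H2), and apply Lemma 4.4 to $(\theta-\gamma)/k_\gamma$. Along the resulting times, $\mathcal P(\theta_1)=\mathcal P(\gamma_1)(1+o(1))\ne0$. This is a contradiction. ∎

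### 4.1 Consequences

**Consequence 1.** A semialgebraic function of $(\theta,t)$, evaluated along a trajectory, belongs to $K$. A semialgebraic condition is therefore eventually true or eventually false.

**Consequence 2.** If $f\in K$ is bounded, then $f'$ is integrable and $tf'\to0$. Hence $(t\,d/dt)^jf\to0$ for all $j\ge1$. This applies to orthonormal eigenvectors of the Hessian, which can be chosen in $K^n$.

## 5. Unstable Trajectories

In this section $L\ge0$ is any real polynomial on $\mathbb R^n$. Put $s=\log t$ and $\partial=d/ds$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $tH(\theta)$, and let $\mu=-\lambda_1$.

**Definition 5.1.** The *growth exponent* of a trajectory is $\ell=\lim\log(2+|\theta|)/\log t$. The trajectory is *unstable* if $\lim\mu>\ell$.

Both limits exist by Theorem 4.1, and $\lim\mu$ may be infinite.

**Theorem 5.1.** The initial points of unstable trajectories form a null set.

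**Proof.** The eigenvalues can have very different sizes. We therefore compare trajectories through a differential inequality of order $n$.

Where $\mu>0$, put $m_j=\lambda_j+2\mu$, so that $\mu=m_1\le\dots\le m_n$ and $|\lambda_j|\le m_j$. Define
$$w_k=m_{k+1}\cdots m_n,\qquad q(T)=\prod_j(T+\lambda_j)=\sum_kq_kT^k .$$
Then $q_n=1$ and $q_k=O(w_k)$. For a curve $\xi$ write
$$q(\partial)\xi=\sum_kq_k\partial^k\xi,\qquad \|\xi\|=\sum_{k<n}w_k|\partial^k\xi| .$$

*Step 1: the linearized equation.* Along an unstable trajectory, the solutions of $\partial\xi=-tH\xi$ satisfy
$$|q(\partial)\xi|=o(\|\xi\|),\tag{1}$$
uniformly in $\xi$. To see this, take orthonormal eigenvectors $e_j\in K^n$ and put $x_j=\langle e_j,\xi\rangle$. Then
$$m_j^{-1}\partial x_j+(\lambda_j/m_j)x_j=m_j^{-1}\langle\partial e_j,\xi\rangle .$$
The germs $m_j^{-1}$, $\lambda_j/m_j$ and $e_j$ are bounded, so all their $\partial$-derivatives tend to zero. Differentiating $k$ times gives
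$$\partial^{k+1}x_j+\lambda_j\partial^kx_j=o(m_j)\sum_{l\le k}|\partial^l\xi| .$$
Multiply by the coefficient of $T^k$ in $q(T)/(T+\lambda_j)$, which is $O(w_k/m_j)$, and sum over $k<n$. Since $w_k=O(w_l)$ for $l\le k$, we get $q(\partial)x_j=o(\|\xi\|)$. By Leibniz's rule, $q(\partial)x_j=\langle e_j,q(\partial)\xi\rangle+o(\|\xi\|)$. This proves (1).

*Step 2: an invariant cone.* Let $h\ge1$ be the number of indices with $\lambda_j/\mu\to-1$. Choose rationals $\eta\in(0,\frac13)$ and $\ell_0>\ell$ such that eventually
$$\lambda_j\le-(1-\eta)\mu\ \ (j\le h),\qquad \lambda_j\ge-(1-3\eta)\mu\ \ (j>h),\qquad (1-2\eta)\mu\ge\ell_0+\eta .$$
Eventually we also have $|\partial^k\theta|\le t^{\ell_0}$ for $k<n$. Put $\alpha=\eta/5$ and
$$p_j(T)=\prod_{i\le j}\frac{T+\lambda_i}{m_i},\qquad z_j=\alpha^{-j}p_j(\partial)\xi,\qquad |z|=\max_{j<n}|z_j| .$$
The coefficient of $T^k$ in $p_j$ is $O(w_k/w_0)$, and it equals $w_j/w_0$ when $k=j$. So $|z|$ is comparable to $\|\xi\|/w_0$, with constants depending only on $n$ and $\eta$.

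Now $\partial z_{j-1}+\lambda_jz_{j-1}$ equals $\alpha m_jz_j$ plus terms in which a coefficient is differentiated. Hence there is $\varepsilon_0=\varepsilon_0(n,\eta)>0$ with the following property. If $|q(\partial)\xi|\le\varepsilon_0\|\xi\|$, and all $|\partial(1/m_i)|$ and $|\partial(\lambda_i/m_i)|$ are at most $\varepsilon_0$, then
$$|\partial z_{j-1}+\lambda_jz_{j-1}|\le2\alpha m_j|z|\qquad(1\le j\le n).$$
If $|z_{j-1}|=|z|$, this component grows at a logarithmic rate above $(1-2\eta)\mu$ when $j\le h$, and below that rate when $j>h$. So the cone
$$\max_{j\le h}|z_{j-1}|>\max_{j>h}|z_{j-1}|$$
is forward invariant, and inside it $|z|$ grows at least like $t^{\ell_0+\eta}$.

Some solution of the linearized equation enters this cone. Indeed, $\partial x_j=-\lambda_jx_j+o(|x|)$, so the same cone argument for $x$ gives a solution growing at least like $\exp((1-\eta)\int\mu\,ds)$. A solution that never enters the cone grows at most like $\exp((1-2\eta)\int\mu\,ds)$.

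*Step 3: two trajectories.* Write $\partial^k\theta=Y_k(\theta,t)$, where $Y_k$ is polynomial. Linearized solutions satisfy $\partial^k\xi=dY_k(\xi)$. Fix a small $\varepsilon>0$. For $t>0$ and $a\in\mathbb R_{>0}^n$, consider the points $\theta$ at which $\mu>0$, all $|m_j/a_j-1|\le\varepsilon$, and
$$\Big|\sum_kq_k\,dY_k(\xi)\Big|\le\varepsilon\sum_{k<n}w_k|dY_k(\xi)|\quad\text{for all }\xi .$$
Embed this set by $\theta\mapsto(a_{k+1}\cdots a_nY_k)_{k<n}$, and split it into numbered pieces by (S3).

Suppose $\theta$ and $\theta'$ lie in the same piece. Along a path given by (S3), each $q_k$ with $k<n$ varies by $O(\varepsilon w_k)$. Integrating along the path gives
$$|q(\partial)(\theta'-\theta)|\le C_n\varepsilon\|\theta'-\theta\|,\tag{2}$$
with coefficients evaluated at $\theta$. We choose $\varepsilon$ so that $C_n\varepsilon\le\varepsilon_0$.

By (1), an unstable trajectory eventually belongs to the set with $a_j=b_jm_j$, for every $b\in[1,1+\varepsilon]^n$. The number of its piece defines a partition of this cube that is semialgebraic over $K$. The boundaries of the parts lie in the zero set of a nonzero polynomial over $K$. Divided by its largest coefficient, that polynomial converges to a nonzero real polynomial. Hence there is a rational box of values $b$ on which the piece number is eventually constant.

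Consider two trajectories with the same box and the same number. There is $\eta'>0$, depending on the box, such that (2) holds at all late times at which their values of each $\log m_j$ differ by at most $\eta'$. To see this, take $a_j=b_jm_j(\theta)$ with $b$ the centre of the box.

*Step 4: counting.* Each $m_j$ lies between a positive constant and a power of $t$, so $\partial\log m_j$ has a finite limit. Choose $\eta''>0$ much smaller than $\eta\eta'/n$. The unstable trajectories split into countably many Borel families, in each of which the following are fixed:

- $h$, $\eta$, $\ell_0$, the box and the piece number;
- rationals $\kappa_j$ with $|\partial\log m_j-\kappa_j|\le\eta''$;
- a time $s_0$ after which all the preceding estimates hold;
- a rational vector $u$ whose linearized solution is in the cone at time $s_0$.

Identify a family with its set of positions at time $s_0$. After restricting to a small neighbourhood of one of them, every nonzero difference parallel to $u$ starts in the cone.

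Sample the $\eta''$-Lipschitz functions $\log m_j-\kappa_js$ at spacing $\eta'/(4\eta'')$, and round to multiples of $\eta'/4$. This divides the family, up to time $t$, into $O(3^{4n\eta''s/\eta'})=O(t^{\eta/2})$ classes. Inequality (2) holds throughout $[s_0,s]$ for any two members of a class.

Suppose two members of a class differ by a multiple of $u$ at time $s_0$. By Step 2, their $|z|$ has grown by a factor of order at least $t^{\ell_0+\eta}$. It is also $O(t^{\ell_0})$. So their distance at time $s_0$ is $O(t^{-\eta})$.

Thus the family meets each line parallel to $u$ in a set of measure $O(t^{-\eta/2})$. Let $t\to\infty$ and apply Fubini's theorem. The flow up to time $s_0$ is a diffeomorphism onto its image, so the initial points form a null set as well. ∎

## 6. Networks with Complex Weights

We return to $L=\frac12|F-y|^2$. Since $D^2F(i\xi,i\xi)=-D^2F(\xi,\xi)$, we have
$$\langle H\xi,\xi\rangle+\langle Hi\xi,i\xi\rangle=2|J\xi|^2 .\tag{3}$$
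For generic labels, the right side is quadratically small in the flat directions of the loss.

**Lemma 6.1.** For $y$ outside a semialgebraic null set there is $C$ such that, for all $\theta$ and all unit vectors $\xi$,
$$|J\xi|\le C\big((1+|\theta|)|H\xi|+|\nabla L|\big).$$

**Proof.** The set of $y$ for which this fails is semialgebraic. Suppose it contains an open set. For $y$ in that set and small $u>0$, choose semialgebraically a point $\theta(y,u)$ and a unit vector $\xi(y,u)$ with
$$(1+|\theta|)|H\xi|+|\nabla L|<u|J\xi| .$$
Apply (S2) to the components of $\theta(y,u)$, and to those of $\nabla L=J^{\mathsf T}(F-y)$ evaluated at $\theta(y,u)$. Here $J$ is viewed as a real matrix. For generic $y$ we obtain
$$\partial_y\theta=O(|\theta|),\qquad H\,\partial_y\theta-J^{\mathsf T}=O(|\nabla L|).$$
Pairing with $\xi$ gives $|J\xi|=O(|\theta||H\xi|+|\nabla L|)$. This is a contradiction as $u\to0$. ∎

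**Theorem 6.2.** Let $F:\mathbb C^P\to\mathbb C^D$ be polynomial. For all labels $y$ outside a proper real algebraic subset, and for almost every initialization, gradient flow converges exponentially fast to a local minimum $\theta^*$ at which $J$ has its maximal rank $\rho$. If $F$ is dominant, then $F(\theta^*)=y$.

**Proof.** Take $y$ as in Lemma 6.1 and a nonconstant trajectory. By Theorem 4.1 it lies in $K^{2P}$. Write
$$\dot\theta=ve,\quad |e|=1,\qquad \lambda=-v^\dagger,\qquad R=1+|\theta| .$$
The equation $\ddot\theta=-H\dot\theta$ gives
$$He=\lambda e-\dot e,\qquad\langle He,e\rangle=\lambda,\qquad\dot e=o(1/t).$$
Since $v^2$ is integrable, we have $v^2=o(1/t)$ and $R^2=o(t)$. Moreover $\lambda_*=\lim t\lambda$ lies in $[\frac12,\infty]$.

*Step 1: $\lambda_*>\frac12$.* Let $c=\lim L$. There is $M$ such that $L-c\le MR|\nabla L|$ wherever $L-c$ is positive and small. Otherwise there would be a semialgebraic curve $\gamma(x)$ with $L(\gamma(x))=c+x$ and $R|\nabla L|=o(x)$ along it. As $\gamma'=O(R/x)$, this contradicts $\nabla L\cdot\gamma'=1$.

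If $\lambda_*=\frac12$, l'Hôpital's rule gives $R=O(tv)$ and $tv^2=o(\int_t^\infty v^2)=o(L-c)$. Then $Rv=o(L-c)$, which we have just excluded. So $\lambda_*>\frac12$, and the growth exponent satisfies
$$\ell\le\max(0,1-\lambda_*)<\lambda_* .$$

*Step 2: slow trajectories are unstable.* Suppose $\lambda\to0$. By Lemma 6.1,
$$|Je|^2=O\big(R^2\lambda^2+R^2/t^2+v^2\big)=o(\lambda).$$
Here $R^2\lambda\to0$ because either $\lambda=O(1/t)$, or $\lambda_*=\infty$ and $R$ is bounded. By (3),
$$\langle Hie,ie\rangle=-\lambda(1+o(1)).$$
Hence $\lim\mu\ge\lambda_*>\ell$, and the trajectory is unstable.

A trajectory converging to a point where $H$ has a negative eigenvalue is also unstable. By Theorem 5.1, almost every trajectory therefore converges exponentially to a critical point $\theta^*$ with $H(\theta^*)\ge0$. Unless the trajectory is constant, its rate $\lim\lambda$ is a positive eigenvalue of $H(\theta^*)$.

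*Step 3: exponential convergence.* Stratify the critical points with $H\ge0$ into manifolds $Z$ on which $H$ has constant rank $r$. Fix $\theta_0\in Z$. Let $A=H(\theta_0)$, let $\Pi$ be the projection onto its image, and suppose its positive eigenvalues exceed $3\kappa>0$.

If $\theta=\theta^*+u$ converges exponentially to a point $\theta^*\in Z$ near $\theta_0$, then after a time shift $\sup e^{\kappa t}|u|$ is small. With $g=Au-\nabla L(\theta^*+u)$,
$$u(t)=e^{-tA}\Pi u(0)+\int_0^te^{-(t-\tau)A}\Pi g\,d\tau-\int_t^\infty(1-\Pi)g\,d\tau .$$
The right side is a contraction in this weighted norm. So $u(0)$ is a Lipschitz function of $(\theta^*,\Pi u(0))$. These trajectories therefore form a null set unless
$$\dim Z+r=2P.\tag{4}$$
When (4) holds, $H$ is positive definite transversally to $Z$, so $Z$ consists of local minima.

*Step 4: the rank.* Let $j<\rho$. The points where $J$ has rank $j$ form a set of real dimension at most $2P-2$. Each is critical for an affine space of labels of real dimension $2(D-j)$. So for $y$ outside a semialgebraic null set, the critical points of rank $j$ have dimension at most $2P-2j-2$.

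At such a point with $H\ge0$, identity (3) gives $\ker J\subset\ker H$, and so $r\le2j$. Choosing the strata so that $J$ also has constant rank, we see that (4) forces that rank to be $\rho$. If $\rho=D$, then $J^{\mathsf T}(F-y)=0$ gives $F=y$. Finally, a semialgebraic null set lies in a proper real algebraic subset. ∎

**Remark 6.3.** None of the three main hypotheses can be dropped.

- *Complex weights.* Take the real one-neuron network $F(a,b)=ab^3$ and any $y>0$. The flow conserves $b^2-3a^2$ and the sign of $b$. On the open set $a<0<b$, $b^2<3a^2$, the loss stays above $y^2/2$.
- *Generic labels.* The dominant map $F(a,b)=(a,a^2b)$ with $y=(0,1)$ has an attracting set of spurious minima at $a=0$, $|b|<\frac12$.
- *Polynomiality.* A Fatou–Bieberbach map of $\mathbb C^2$ is holomorphic and has full rank everywhere, yet it omits an open set of labels.

### 6.1 Consequences

Below, a network *trains* if gradient flow converges to zero loss for almost all labels and almost every initialization. By Theorem 6.2, a polynomial network trains if and only if its Jacobian has rank $D$ at one point.

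**Consequence 1.** For the following networks, the dimension of the moduli space is the exact threshold for training.

**Corollary 6.4.** Consider a fully connected network without biases, with one output and with input and hidden widths at least two. Let its activation be $z^m$, with $m$ sufficiently large. On $N$ generic inputs, it trains if and only if
$$N\le\#\{\text{weights}\}-\#\{\text{hidden vertices}\}.$$

**Proof.** By Finkel et al. (2024), the right side is the dimension of the variety of network functions. It is therefore the dimension of the span of the functions $\partial\Psi/\partial\theta_j$ at a generic $\theta$. Evaluations at $N$ generic inputs are independent on this span exactly when $N$ is at most its dimension. ∎

**Consequence 2.** Training the activations, as proposed by Goyal et al. (2019), removes every width requirement.

**Corollary 6.5.** Let the network quiver have one output, and a hidden vertex adjacent to it that is reachable from every input. Give each hidden vertex a trainable polynomial activation of degree at least $\max(1,N-1)$. Then the network trains on any $N$ distinct inputs.

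**Proof.** Let $v$ be that vertex. Set the other activations to the identity, and choose weights for which the pre-activation of $v$ separates the data. Give weight $1$ to the edge from $v$ to the output, and weight $0$ to the other edges leaving $v$. The Jacobian with respect to the coefficients of $f_v$ is then a Vandermonde matrix of rank $N$. ∎

**Consequence 3.** If a network trains, then for almost all labels and initializations, gradient descent also converges to zero loss for all sufficiently small step sizes. Indeed, $|\nabla L|^2\ge cL$ near $\theta^*$, so iterates that come close enough converge linearly. Euler's method follows the flow into that neighbourhood. The admissible step size depends on the initialization.

**Consequence 4.** The theorem applies beyond networks. For example, gradient flow from almost every starting point decomposes a generic complex tensor exactly, using the generic number of rank-one terms.

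### 6.2 Induced inquiries for future research

**Inquiry 1.** Real labels form a null set in $\mathbb C^D$, so our theorem covers them after an arbitrarily small generic complex perturbation. For which quivers is this perturbation unnecessary?

**Inquiry 2.** Our proof does not bound the time spent near saddles or far from the origin. How does this time depend on the quiver?

## 7. Conclusion and future works

We may summarize the paper in three points.

1. For complex polynomial networks, the ability to fit generic labels implies that gradient flow fits them.
2. A single instability excludes both slow convergence to degenerate saddles and escape to infinity.
3. The architecture enters only through the rank of one Jacobian.

The main case left open is that of transcendental activations such as $\tanh$. By Remark 6.3, a proof there must use more than holomorphy.

## Appendix A. Lyapunov functions

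Besides $K$, we use fields of germs that depend on parameters. A *germ field* $\mathbf K$ is a real closed field of germs, along a filter, of functions that are smooth in their continuous variables. We require it to be closed under partial derivatives, and each element to have constant sign on some set of the filter. A ring of germs with these last two properties generates a germ field.

By quantifier elimination, a semialgebraic statement true in $\mathbf K$ holds pointwise on some set of the filter. We then say that it holds *eventually*. One of the variables is time, and a prime denotes the time derivative.

**Lemma A.1.** Let $V\in\mathbf K[\zeta]$, and let $B$ be a closed ball or a sphere centred at $0$. There are finitely many *centres* $c_i\in\mathbf K$ and an integer $M$ such that
$$\min_i|V-c_i|\le M|\zeta|\,|\nabla_BV|\quad\text{on }B,$$
where $\nabla_B$ is the gradient along $B$. For the unit ball there is also a continuous nondecreasing semialgebraic $\varphi:\mathbf K\to[0,M]$, smooth off the centres, with $\frac{d\varphi}{dx}(V)\,|\nabla V|\ge1$ wherever $V$ is not a centre.

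**Proof.** Choose semialgebraically a point $\zeta(x)$ minimizing $|\zeta||\nabla_BV|$ on the level $V=x$. Off a finite set, $1=\nabla_BV\cdot d\zeta/dx$, and (S1) gives the first claim. For the second, minimize $|\nabla V|$ instead, and let $d\varphi/dx=\sum_j|d\zeta_j/dx|$. Each $\zeta_j$ has finitely many monotone pieces, so $\varphi$ is bounded and semialgebraic. Add its exceptional points to the centres. ∎

**Lemma A.2.** Let $\Sigma$ be a nonzero proper convex additive subgroup of $\mathbf K$ that contains $f'$ whenever $f\preceq1$. Let $V\in\mathbf K[\zeta]$, $c\in\mathbf K$ and $v=|\nabla V|$. There are an integer $M$ and positive elements $e\in\Sigma$ and $\omega\notin\Sigma$ such that, eventually, every solution of $\dot\zeta=-\nabla V$ in the unit ball satisfies the following.

1. If $v\notin\Sigma$ at all $\mathbf K$-points of the ball with $V=c$, then $V-c$ crosses zero only downwards.
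2. For $\chi(x)=x/\sqrt{1+x^2}$, we have $\frac d{dt}\chi(V-c)\le-\frac{d\chi}{dx}(V-c)\,v^2+e(1+v)$.
3. On any time interval, $\int v\le M+\int e$.
4. On any interval where $|V-c|\le\omega$, we have $\int v\le\frac18+\int e$.

**Proof.** Let $g$ be semialgebraic, and write $g_t$ for its time derivative at fixed $\zeta$. At a $\mathbf K$-point of the ball where $g$ is smooth,
$$g_t=(g(\zeta))'-\nabla g\cdot\zeta',\qquad\zeta'\in\Sigma^n .$$
For $g=V-c$ on its zero set, this gives $g_t-v^2<0$, which proves (1).

If $g$ is bounded by an integer, then $|g_t|/(1+|\nabla g|)\in\Sigma$ at every point. A semialgebraic subset of $\Sigma$ has its supremum in $\Sigma$. Hence
$$|g_t|\le e(1+|\nabla g|)\tag{5}$$
for some $e\in\Sigma$. This proves (2).

Apply (5) to $g=\varphi(V)$. Since $|\nabla g|\ge1$, we get $\dot g\le-v/2$ wherever $v\ge4e$. Add $c$ to the centres, and let $m$ be their number. Take $b\in\Sigma$ with $b\ge4Me$, and put $\Omega=\bigcup_i[c_i-b,c_i+b]$. By Lemma A.1, $v\ge4e$ when $V\notin\Omega$.

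Let $\varphi_1$ be a bounded continuous function with the derivative of $\varphi$ off $\Omega$ and derivative zero on $\Omega$. Let $\varphi_2(x)$ be the length of $\Omega\cap(-\infty,x]$ divided by $b$. Choose $e_2\ge32mb$ in $\Sigma$ such that (5) holds for $\varphi_2(V)$ with $e_2$. Set
$$\Phi=2\varphi_1(V)+(b/e_2)\varphi_2(V).$$
Up to a term in $\Sigma$, the derivative $\dot\Phi$ is at most $-v$ off $\Omega$, and at most $-v^2/e_2+v\le-v+e_2$ on $\Omega$. The function $\Phi$ is bounded and locally Lipschitz along solutions. Integrating gives (3).

The standard parts of $\varphi(c+x)$, for $x\in\Sigma$, have a real supremum and infimum. By the intermediate value theorem, we can enlarge $b$ within $\Sigma$ and find $\omega\notin\Sigma$ such that $\varphi$ varies by at most $\frac1{64}$ on each of $[c-\omega,c-b]$ and $[c+b,c+\omega]$. Then $\Phi$ ranges over an interval of length at most $\frac18$ where $|V-c|\le\omega$. The lower endpoint of that interval is bounded, so its derivative is in $\Sigma$. This gives (4). ∎

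**Proof of Lemma 4.2.** Take $\mathbf K=K$ and let $\Sigma$ consist of the integrable germs. After rescaling, Lemma A.2(3) shows that the curve has finite length. ∎

## Appendix B. Proof of Lemma 4.3

Let $U$ be the potential and put $r=|\xi|$. Call $0<k\in K$ *large* if $r=o(k)$, and *small* if $r/k$ is unbounded. We assume that every $k$ is large or small, and derive a contradiction.

Large elements exist by hypothesis. Suppose all elements were large. We have $\dot\xi=-\nabla U(0)+O(\Lambda r)$ for some $0<\Lambda\in K$. If $\nabla U(0)\ne0$, a coordinate of $\xi$ would be asymptotic to a nonzero element of $K$. If $\nabla U(0)=0$, Gronwall's inequality would bound $r$ below by such an element. So small elements also exist.

*Step 1: a field for the missing scale.* Introduce a time-independent variable $A$. Consider the filter generated by the sets
$$G=\{(A,t):t>t_0,\ k_1(t)<A<k_2(t)\},\qquad k_1\text{ small},\ k_2\text{ large}.$$
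The ring $K[A]$ generates a germ field $\mathbf K$. No element of $K$ is $\asymp A$. Hence each nonzero $f\in\mathbf K$ is $\asymp aA^\nu$ for some $a\in K$ and $\nu\in\mathbb Q$. By (S1), the derivation $\vartheta=A\,\partial/\partial A$ satisfies $\vartheta f\preceq f$.

We may replace $\xi$ by $\xi/k_0$ for any $0<k_0\in K$, and we call this a choice of *frame*. For $0\le a\in K$ put $k_a=\exp(\pm\int a)$, with the plus sign if $1$ is small and the minus sign if $1$ is large. Call $a$ *slow* if $k_a$ is of the same kind as $1$. The slow elements form a proper initial segment of $K^{\ge0}$ that contains the integrable ones. There are two cases.

- **Case I.** In some frame, the slow elements are closed under doubling. We use this frame, and let $\Sigma$ consist of the $f\in\mathbf K$ with $|f|$ at most a slow element.
- **Case II.** In every frame there is a slow $w$ such that $2w$ is not slow. We put $\Sigma=\{f:f\preceq w\}$, in a frame chosen in Step 3.

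*Step 2: Lemma A.2 applies.* We first show:
$$\text{if }f\notin\Sigma,\text{ then for every }M\text{ there is a non-slow }a\text{ with }|f|\ge Ma.\tag{6}$$
This is clear in Case II. If it fails in Case I, then $|f|\asymp a_0A^\nu$ lies between the slow and the non-slow elements, and necessarily $\nu\ne0$.

Suppose all slow elements are integrable. Then no element of $K$ lies strictly between $a_0$ and $f$ in the order $\prec$. This is impossible, because every positive integrable germ is $\prec$ another one, and every non-integrable germ is $\succ$ another one.

Otherwise, let $a$ be slow and non-integrable, and put $k=\exp\int a$. Multiplication by powers of $k$ preserves the cut of $A$ in $K$, hence also that of $|f|$. So $k'=ka$ is slow. Repeating the argument shows that the derivatives of all iterated exponentials of $k$ are slow. This contradicts (H1), and (6) follows.

Given a non-slow $a$, we can shrink any $G$ so that its boundaries are constant multiples of $k_{b_0}$ and $k_b$, with $b_0$ slow and $b\le a$ non-slow.

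Now let $f\preceq1$, with $|\vartheta f|\le M$, and suppose $f'\notin\Sigma$. By (6), $|f'|\ge(M+1)b$ on such a set $G$. Evaluate $f$ along a multiple of $k_b$ inside $G$. The result is a bounded element of $K$ whose derivative is at least $b$ in absolute value. This is impossible, since $b$ is not integrable. So $\Sigma$ contains the derivatives of bounded elements.

*Step 3: the frame in Case II.* To a frame $k_0$ attach the ball $\{\beta\in K:\beta-k_0^\dagger\preceq w\}$. The cut between small and large lies between $k_0$ and $k_0k_{2w}$, so these balls form a chain.

Let $x=\sup\{x'\in\mathbb R:x'w\text{ is slow}\}$. In the frame $k_0k_{xw}$, no positive real multiple of $w$ is slow. The ball of that frame therefore omits $k_0^\dagger$. Every $\beta\in K$ is some $k_0^\dagger$, so the chain has empty intersection.

It also has empty intersection in $\mathbf K$. A common point would generate an immediate extension of $K$ with real closure $\mathbf K$, whereas $A$ is $\asymp$ no element of $K$.

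In the original frame, let $c_i$ be centres for $U$ on the sphere $|\xi|=A$. For a $\mathbf K$-point $\xi$ of this sphere and $\beta\in K$, put $m=|\nabla U+\beta\xi|/A$. Then $U(\xi)-c_i\preceq A^2m$ for some $i$. Apply $\vartheta$, using $\xi\cdot\vartheta\xi=A^2$ and $\vartheta\xi\preceq A$. This gives
$$\beta+\vartheta c_i/A^2\preceq m .$$
Choose a frame whose ball contains none of the elements $-\vartheta c_i/A^2$. For $\beta=k_0^\dagger$ we then have $m\notin\Sigma$ on the whole sphere.

*Step 4: energy estimates.* In the chosen frame, $\zeta=\xi/A$ has potential $V=U(A\zeta)/A^2$ and speed $v$. Let $C_i\in K$ be centres for $U$ on a ball whose radius is a large element. Then $c_i=C_i/A^2$ are centres for $V$.

Group these centres into clusters whose differences lie in $\Sigma$. By Lemma A.2(1), the midpoints between adjacent clusters are crossed only downwards. As levels of $U$, these midpoints do not depend on $A$. So there is one $C\in\{C_i\}$ such that, along the curve, eventually
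$$|U-C|/A^2\le Mv+e\quad\text{whenever }r\le A,$$
with $e\in\Sigma$.

Take $\omega$ from Lemma A.2(4) for $c=C/A^2$, and decrease it below a third of each gap between clusters. Put $E_A=(U-C)/(A^2\omega)$. Since $\omega$ is comparable to a monomial in $A$, there is a real $\varepsilon\in(0,1)$ with $|E_{2A}|\ge\varepsilon|E_A|$.

On a suitable $G$, the following hold while $r\le A$.

- **(a)** $E_A$ crosses $\pm\varepsilon$ only downwards.
- **(b)** On an interval where $|E_A|\ge\varepsilon$, we have $\int b\le\frac1{100}$. Here $b$ is non-slow and bounds $|k_1^\dagger|$ and $|k_2^\dagger|$.
- **(c)** There is a slow $e_0\le b/4$, all of whose multiples are slow, with this property. If $r$ crosses $[A/2,A]$ during an interval with $\int e_0<\frac14$, then $|E_A|>1$ at some time in that interval.

Statement (a) is Lemma A.2(1). For (b), the condition $|E_A|\ge\varepsilon$ gives $v\ge\varepsilon\omega/2M$. Lemma A.2(3) then bounds $\int\omega$ by an integer, and we shrink $G$ using (6). In Case I, (c) follows from Lemma A.2(4). In Case II we take $e_0=0$. There Step 3 lets us assume $v\ge2e$ for $\frac12\le|\zeta|\le1$, and Lemma A.2(4) again gives (c).

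*Step 5: contradiction when $1$ is small.* The boundaries $k_1,k_2$ are nondecreasing, and we may assume $r\le k_2/8$. Let $t_j$ be the first time after $t_0$ at which $r=A_j=2^j$. Call $j$ *quick* if
$$A_j>k_1(t_j)\quad\text{and}\quad\int_{t_{j-1}}^{t_j}e_0<\tfrac14 .$$
Arbitrarily large $j$ are quick. Otherwise $r$ would be $O(k_1\exp(4\int e_0))$, and this element is small.

For a large quick $j$, (c) gives a time at which $|E_{A_j}|>1$. Suppose $E_{A_j}>1$. By (a), $E_{A_j}\ge\varepsilon$ at earlier times, as long as $(A_j,t)\in G$. Initially $k_2\ge4A_j$, so by (b) we have $k_2>3A_j$ all the way back to $t_0$. This is false for large $j$.

So $E_{A_j}<-1$, and hence $E_{A_{j+1}}<-\varepsilon$. By (a) and (b), this persists until $t_{j+1}$, while $k_1$ and $k_2$ grow by a factor below $1.02$. Thus $j+1$ is quick. By induction, $A_j/k_2(t_j)\to\infty$, a contradiction.

*Step 6: contradiction when $1$ is large.* Now $k_1,k_2$ are nonincreasing, $k_1^\dagger=-b$, and $r\le k_2/8$. Let $t_j$ be the last time at which $r=A_j=2^{-j}$. Call $j$ quick if $A_j>k_1(t_j)$ and $\int_{t_j}^{t_{j+1}}e_0<\frac14$.

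The first condition holds infinitely often, since $k_1$ is small. If it holds for a $j$ that is not quick, then it holds for $j+1$, because $b\ge4e_0$. So if only finitely many $j$ were quick, $r$ would not be $o(\exp(-4\int e_0))$. That element is large, so arbitrarily large $j$ are quick.

For such a $j$, (c) gives a time at which $|E_{A_j}|>1$. If $E_{A_j}<-1$, then (a) and (b) keep $(A_j,t)$ in $G$ forever with $\int b\le\frac1{100}$. This is impossible. So $E_{A_j}>1$, and hence $E_{A_{j-1}}>\varepsilon$. Applying (a) and (b) backwards in time shows that $j-1$ is quick and that $k_1(t_{j-1})\le1.02\,k_1(t_j)$. Descending to a fixed $j_0$ gives $A_{j_0}/k_1(t_{j_0})\ge1.9^{\,j-j_0}$ for arbitrarily large $j$. This is a contradiction. ∎

## Appendix C. Proof of Lemma 4.4

Use $\int\phi$ as the new time. The coefficients of the potential still lie in a Hardy field, and $\delta$ becomes the ordinary derivative.

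A *window* is a curve $\eta(\sigma)=(\zeta-p)(t_0+\tau\sigma)/a$, for $0\le\sigma\le1$, with values in the unit ball. Here $\tau,a>0$, and $p$ is a vector of polynomials of degree at most $m$. A window solves $\dot\eta=-\nabla V$. The coefficients of $V$ have the form $f(t_0+\tau\sigma)$, with $f$ in a fixed finite-dimensional subspace of the Hardy field.

**Lemma C.1.** Every sequence of windows $\eta_\nu$ with $t_0\to\infty$ has a subsequence that converges uniformly, on some subinterval, to a $C^{m+1}$ curve.

**Proof.** *Step 1: germ fields.* In a finite-dimensional subspace of a Hardy field, the nonzero elements have boundedly many zeros on a common half-line. This follows from Rolle's theorem, since the successive Wronskians of a basis are eventually nonzero.

Consider the countable ring generated by the coefficient sequences of the potentials $V_\nu$, their derivatives, and the sequence of constants $\nu$. Pass to a subsequence along which each element either vanishes identically, or has convergent zeros and fixed signs between them. For $\sigma_0$ outside a countable set, the ring generates a non-archimedean germ field $\mathbf K$ along the filter $\nu\to\infty$, $\sigma\to\sigma_0$.

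If $f\preceq1$ then $f'\preceq1$, because $f''$ has constant sign near $\sigma_0$. So bounded elements converge near $\sigma_0$, together with any given number of derivatives. We denote their limits by a bar. Lemma A.2 applies with $\Sigma=\{f\preceq1\}$.

*Step 2: compactness.* Near $\sigma_0$ we have $\int v_\nu=O(1)$. By Lemma A.2(2), the functions $\chi(V_\nu-c_i)$ have uniformly bounded variation. In fact (5) bounds their derivatives above by a constant. By Helly's theorem we may assume that they converge pointwise.

By Lemma A.1 and Fatou's lemma, at almost every $\sigma$ one of the limits lies in $(-1,1)$. Choose such a point at which that limit is continuous. Near it, $E_\nu=V_\nu-c_i$ is uniformly bounded along $\eta_\nu$. Lemma A.2(2) now gives $\int v_\nu^2=O(1)$.

After passing to a subsequence, $\eta_\nu\to\eta$ uniformly and weakly in $H^1$. Also $E_\nu\to E_\infty$ pointwise, and $E_\nu-C\sigma$ is nonincreasing for some constant $C$.

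*Step 3: a generic time.* Choose a new admissible $\sigma_0$ in this interval, at which $E_\infty$ is continuous. We also require that any polynomial relation $\bar Q(\eta(\sigma),\sigma)=0$, whose coefficients are limits of bounded elements, hold near $\sigma_0$ if it holds at $\sigma_0$. This excludes only the boundaries of countably many zero sets, so Baire's theorem provides such a point.

The limits at $\sigma_0$ of bounded elements form a subfield of $\mathbb R$. Split the coordinates as $\eta=(\pi,w)$, where $\pi_0=\pi(\sigma_0)$ is a maximal subtuple that is algebraically independent over this subfield.

With $\pi$ as a free variable near $\pi_0$, the ring $\mathbf K[\pi]$ generates a germ field $\mathbf K_1$. Each polynomial is $\asymp$ its largest coefficient, so every nonzero element of $\mathbf K_1$ is $\asymp$ an element of $\mathbf K$. As in Step 1, bounded elements have bounded partial derivatives. Hence $\nabla_\pi f\preceq f$ for all $f\in\mathbf K_1$.

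Apply the implicit function theorem to the minimal polynomials of the coordinates of $w(\sigma_0)$. It gives a bounded tuple $z$ in $\mathbf K_1$ such that
$$\xi_\nu=w_\nu-z_\nu(\pi_\nu,\sigma)\to0\quad\text{uniformly near }\sigma_0 .$$

*Step 4: the limit equation.* Regard $E=V(\pi,z+\xi)-c_i$ as a polynomial in $\xi$ over $\mathbf K_1$. Lemma A.1 gives centres $C_j$ with $\min_j|E-C_j|\le M|\xi|v$. Along $\eta_\nu$, the right side tends to zero in $L^2$.

Near $\sigma_0$, only the bounded centres with $\bar C_j(\pi_0,\sigma_0)=E_\infty(\sigma_0)$ can be close to $E$. By the choice of $\sigma_0$, these centres all have the same limit near $(\pi_0,\sigma_0)$. Thus $E-C\to0$ in $L^2$ for one bounded $C\in\mathbf K_1$.

Apply $\nabla_\pi f\preceq f$ to $f=E(\xi)-C$, where $\xi$ is any $\mathbf K_1$-point of the unit ball. The chain rule gives
$$|\nabla_\pi E-\nabla_\pi C|\le M\big(|E-C|+|\xi|v\big).$$
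The integer $M$ can be chosen uniformly, by the supremum argument used for (5). Hence $\nabla_\pi E-\nabla_\pi C\to0$ in $L^2$.

On the other hand, $\nabla_\pi E=-(\dot\pi+Dz^{\mathsf T}\dot w)$. Passing to the weak limit and substituting $w=\bar z(\pi,\sigma)$ gives
$$(I+D\bar z^{\mathsf T}D\bar z)\,\dot\pi=-\nabla_\pi\bar C-D\bar z^{\mathsf T}\partial_\sigma\bar z .$$
The coefficients of this equation are $C^{m+1}$ near the base point, so $\eta$ is $C^{m+1}$ there. ∎

**Proof of Lemma 4.4.** Put $\beta=m+\frac12$. There is an integer $M$ with the following property. Every sufficiently late window has a subinterval, of length $\vartheta\in[1/M,1/2]$, on which it is within $\vartheta^\beta$ of a polynomial of degree at most $m$ with coefficients bounded by $M$. Otherwise, a sequence of counterexamples would contradict Lemma C.1 and Taylor's theorem.

We may assume $|\zeta|\le1$. Start from any late interval of length one, with $p_0=0$, and iterate this property. We obtain nested intervals $I_j$ of lengths $\tau_j$, with $\tau_{j+1}/\tau_j\in[1/M,1/2]$, and polynomials $p_j$ such that on $I_j$
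$$|\zeta-p_j|\le\tau_j^\beta,\qquad (p_{j+1}-p_j)^{(k)}=O(\tau_j^{\beta-k})\quad(k\le m).$$
Let $t^*$ be the common point of the intervals. The $p_j$ converge to a polynomial $p$ whose derivatives at $t^*$ are bounded in terms of $M$, $m$ and $n$ alone. Moreover $\zeta-p=O(\tau_j^\beta)$ on $I_j$. So $p$ is the Taylor polynomial of $\zeta$ at $t^*$, and every late unit interval contains such a time. ∎
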